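\documentclass[11pt,oneside]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumptions}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\I{\mathcal I}
\def\la{\lambda}
\def\al{\alpha}
\def\eps{\varepsilon}
\def\1{\mathbf 1}
\newcommand{\CP}[1]{\ensuremath{(\mathrm P_{#1})}}
\newcommand{\CA}[1]{\ensuremath{(\mathrm{AS}_{#1})}}

\begin{document}

\begin{center}
\textbf{EXACT MOMENT CONDITIONS IN RANDOMIZED LIMIT THEOREMS\\[2mm]
FOR STATIONARY RANDOM PROCESSES AND FIELDS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A homogeneous random field $X$ on $\Z^m$ or $\R^m$ is observed at $k_n\uparrow\infty$ independent points, uniformly distributed on sets $T_n$ along which the pointwise ergodic theorem holds. Davydov and Tempelman proved the central limit theorem and the invariance principle for such observations when the variance is finite. For any prescribed $T_n$ and $k_n$, we determine exactly which nondegenerate integrable laws make these theorems true for every ergodic field with that marginal law. We treat convergence in probability and almost sure convergence, for the original normalization, for Student's normalization and, in the central limit theorem, for arbitrary centering and norming.

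For instance, let $k_{n+1}=O(k_n)$ and, on the lattice, $k_n=O(|T_n|)$. Then the Studentized sums are asymptotically standard normal for all ergodic fields with a given marginal law if and only if $P(|X(0)|>x)=O(x^{-2})$. This condition lies strictly between finite variance and attraction to the normal law. For the same sequences, the almost sure version requires finite variance.
\end{abstract}

\section{Preliminaries}

\subsection{Outline of the article}

Observing a field at random points restores the Central Limit Theorem (CLT) without any assumption of weak dependence. Tempelman \cite{T1} proved this under the condition $E|X(0)|^{2+\delta}<\infty$, and Davydov and Tempelman \cite{DT} under $E[X(0)^2]<\infty$. Here, within the class of integrable marginal laws, we replace finite variance by necessary and sufficient conditions. Necessity always refers to the class of \emph{all} ergodic fields with a given marginal law. A particular field may behave better.

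The statistics and the conditions are introduced in \S\ref{stat}. In \S\ref{suff} we prove sufficiency. In \S\ref{nec}, for every law violating one of the conditions, we construct a mixing field with this marginal law for which the corresponding limit theorem fails. In \S\ref{main} we discuss earlier work and state the results: the CLT (Theorems \ref{thP} and \ref{thAS}), explicit forms of the conditions (Corollary \ref{explicit}) and the invariance principle (Theorem \ref{thIP}). The Appendix contains examples.

\subsection{The ``time'' set and random fields}

Let $T=\Z^m$ or $T=\R^m$, $m\ge1$, with the counting, respectively Lebesgue, measure $\la$. Let $\{\gamma_t,\ t\in T\}$ be a group of measure preserving transformations of a probability space $(\Omega_X,\mathcal F_X,P_X)$, and let $\I$ be the $\sigma$-field of events invariant mod $P_X$. A \emph{homogeneous field} is a jointly measurable real function $X(t,\omega)$ such that $X(t)=X(0)\circ\gamma_t$ a.s.\ for each $t$. It is \emph{ergodic} if $\I$ is trivial. It is \emph{mixing} if $P_X(B\cap\gamma_tB')\to P_X(B)P_X(B')$ as $|t|\to\infty$, for all events $B,B'$. Mixing fields are ergodic.

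For a law $\nu$ on $\R$, let $\mathcal H(\nu)$ be the class of homogeneous fields for which $X(0)$ has law $\nu$ and the conditional law of $X(0)$ given $\I$ is a.s.\ nondegenerate. If $\nu$ is nondegenerate, this class contains all ergodic fields with marginal law $\nu$.

\subsection{Randomizing points}

As in \cite{DT}, a sequence of sets $T_n$ is called \emph{pointwise averaging} if the Pointwise Ergodic Theorem (PET) holds along it: for every homogeneous field $Y$ with $E_X|Y(0)|<\infty$,
$$\frac1{\la(T_n)}\int_{T_n}Y(t)\la(dt)\to E_X[Y(0)\mid\I]\quad P_X\text{-a.s.}$$
Increasing cubes $[0,s_n]^m\cap T$ with $s_n\to\infty$ have this property. Further examples are listed in \cite[\S2]{DT}.

\begin{assumption}\label{ass}
Throughout the paper, $\{T_n\}$ is a pointwise averaging sequence of bounded Borel sets with $0<\la(T_n)\to\infty$; $k_n\in\N$ and $k_n\uparrow\infty$; and $\nu$ is a nondegenerate law with $\int|y|\,\nu(dy)<\infty$.
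\end{assumption}

For each $n$, the points $\tau_{n,1},\dots,\tau_{n,k_n}$ are independent and uniform on $T_n$. They are defined on a second probability space with measure $P_\tau$, and $P_{X,\tau}:=P_X\times P_\tau$.

\subsection{Notation}

\begin{itemize}
\item $\xi$ is a random variable with law $\nu$, and $\mu:=E\xi$.
\item $N_n:=\la(T_n)$ if $T=\Z^m$, and $N_n:=\infty$ if $T=\R^m$.
\item $\Phi$ is the standard normal law, and $W$ is the Wiener measure on $C[0,1]$.
\item $\overset{Q}\Longrightarrow$ denotes convergence in distribution under the measure $Q$.
\item $\psi_b(y):=\max(-b,\min(y,b))$ for $b>0$.
\end{itemize}

\section{Randomized statistics and moment conditions}\label{stat}

Put $Y_{n,i}:=X(\tau_{n,i})$. For fixed $\omega$, the variables $Y_{n,1},\dots,Y_{n,k_n}$ are i.i.d.\ under $P_\tau$, with law
$$\nu_n(B):=\la\{t\in T_n:X(t)\in B\}/\la(T_n).$$
By Fubini's theorem, $E_X\int f\,d\nu_n=\int f\,d\nu$ for Borel $f\ge0$. Let $M_n$ and $V_n\in[0,\infty]$ be the mean and the variance of $\nu_n$, and let
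$$S_{n,j}:=\sum_{i=1}^jY_{n,i},\qquad S_n:=S_{n,k_n},\qquad
\widehat V_n:=\frac1{k_n}\sum_{i=1}^{k_n}\Big(Y_{n,i}-\frac{S_n}{k_n}\Big)^2 .$$
We consider the polygonal processes on $[0,1]$ with vertices
$$Z_n^{(2)}\Big(\frac j{k_n}\Big):=\frac{S_{n,j}-jM_n}{(k_nV_n)^{1/2}},\qquad
Z_n^{(1)}\Big(\frac j{k_n}\Big):=\frac{S_{n,j}-jM_n}{(k_n\widehat V_n)^{1/2}},\qquad 0\le j\le k_n.$$
A process is set equal to $0$ if its denominator is $0$ or $\infty$. The process $Z_n^{(2)}$ is the one studied in \cite{DT}, and $Z_n^{(1)}$ is its Studentized version. The superscript is the number of moments of $\nu_n$ used in the normalization.

For $p=1,2$, let $\Delta_n^{(p)}$ be the Kolmogorov distance between the $P_\tau$-law of $Z_n^{(p)}(1)$ and $\Phi$, and let $d_n^{(p)}$ be the Prokhorov distance between the $P_\tau$-law of $Z_n^{(p)}$ and $W$. By P\'olya's theorem, $d_n^{(p)}\to0$ implies $\Delta_n^{(p)}\to0$. To cover all centerings and normings depending on the field, we also put
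$$\Delta_n^{(0)}:=\inf_{a\in\R,\,b>0}\ \sup_{x\in\R}\big|P_\tau(S_n\le a+bx)-\Phi((-\infty,x])\big|.$$
The infimum may be taken over rational $a,b$. All these distances are random variables on $\Omega_X$.

For $p\in\{0,1,2\}$ define
\begin{equation}\label{h}
h_n(y)=h_n^{(p)}(y):=\min\Big\{N_n,\ k_n\Big(\frac{|y|}{\sqrt{k_n}}\Big)^p\Big\}\,\1_{\{|y|>\sqrt{k_n}\}} .
\end{equation}

\begin{definition}\label{cond}
Suppose first that, for some $A\in\N$,
\begin{equation}\label{A}
k_n\le AN_n\quad\text{for all }n,
\end{equation}
as is always the case on $\R^m$. The conditions \CP p and \CA p are
\begin{align*}
\CP p:&\qquad \lim_{c\to\infty}\ \limsup_{n\to\infty}\ E\,h_n^{(p)}(\xi/c)=0,\\
\CA p:&\qquad E\sup_n h_n^{(p)}(\xi/c)<\infty\quad\text{for some }c>0.
\end{align*}
In general, we say that \CP p, or \CA p, holds if it holds along each of the sets $\mathcal N_A:=\{n:k_n\le AN_n\}$, $A\in\N$, which is infinite.
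\end{definition}

The function $h_n^{(p)}(y)$ is nondecreasing in $|y|$ and in $p$. Under \eqref{A},
\begin{equation}\label{hb}
A^{-1}k_n\1_{\{y^2>k_n\}}\le h_n(y)\le y^2\1_{\{y^2>k_n\}}.
\end{equation}
Hence finite variance implies \CA p. By dominated convergence, \CA p implies \CP p.

\section{The Lindeberg condition after truncation}\label{suff}

Fix $p\in\{0,1,2\}$.

\begin{proposition}\label{prS}
Let $X\in\mathcal H(\nu)$. Under \CP p, the distance $\Delta_n^{(p)}$ tends to $0$ in $P_X$-probability. Under \CA p, it tends to $0$ $P_X$-a.s. For $p=1,2$ the same is true of $d_n^{(p)}$.
\end{proposition}

We need two lemmas, the first of which is standard.

\begin{lemma}\label{bdd}
For each $n$, let $\zeta_{n,1},\dots,\zeta_{n,k_n}$ be i.i.d., with mean $0$ and variance $1/k_n$, and let $|\zeta_{n,i}|\le\eps_n\to0$. Then the polygonal lines with vertices $(j/k_n,\sum_{i\le j}\zeta_{n,i})$ converge in distribution to $W$, and
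$\sum_i\zeta_{n,i}^2-k_n^{-1}(\sum_i\zeta_{n,i})^2\to1$ in probability.
\end{lemma}

\begin{proof}
The array satisfies the Lindeberg condition, which implies the first assertion by Prokhorov's invariance principle \cite[Theorem 3.1]{Pr}. The sum $\sum_i\zeta_{n,i}^2$ has mean $1$ and variance at most $\eps_n^2$, and $E(\sum_i\zeta_{n,i})^2=1$. This gives the second assertion.
\end{proof}

Let $v_n(b)$ be the variance of $\psi_b$ under $\nu_n$, and put
$$H_n(c):=\int h_n(y/c)\,\nu_n(dy).$$
A $1$-Lipschitz map does not increase the variance. Hence $v_n(b)$ is nondecreasing in $b$, and $v_n(b)\le V_n$.

\begin{lemma}\label{trunc}
Assume \eqref{A} and fix $\omega$ for which all $M_n$ exist. Suppose that, along some sequence of indices, there are $c_n>0$ with
\begin{equation}\label{key}
H_n(c_n)\to0,\qquad v_n(c_n\sqrt{k_n})/c_n^2\to\infty .
\end{equation}
Then, along this sequence, $\Delta_n^{(p)}\to0$ and, for $p=1,2$, $d_n^{(p)}\to0$.
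\end{lemma}

\begin{proof}
Write $k,c,H$ for $k_n,c_n,H_n(c_n)$. Put $b=c\sqrt k$, and let $a$ and $v=v_n(b)$ be the mean and the variance of $Y_i':=\psi_b(Y_{n,i})$. The variables $(Y_i'-a)/\sqrt{kv}$ are bounded by $2c/\sqrt v\to0$, so Lemma \ref{bdd} applies to them. By \eqref{hb},
$$P_\tau(Y_i'\ne Y_{n,i}\text{ for some }i)\le k\,\nu_n(|y|>b)\le AH\to0 .$$
Therefore the polygonal line with vertices $(j/k,(S_{n,j}-ja)/\sqrt{kv})$ converges to $W$, and $\widehat V_n/v\to1$ in $P_\tau$-probability. This settles the case $p=0$.

Let $p\ge1$. As soon as $H<1$, we have
\begin{equation}\label{nomin}
H=kb^{-p}\int_{|y|>b}|y|^p\,\nu_n(dy).
\end{equation}
On $\R^m$ this is the definition of $H$. On $\Z^m$ each atom $y$ of $\nu_n$ has mass at least $1/N_n$, so $h_n(y/c)\le N_nH<N_n$, and the bound $N_n$ in \eqref{h} is not attained. From \eqref{nomin},
$$\sqrt k\,|M_n-a|\le\sqrt k\,b^{1-p}\int_{|y|>b}|y|^p\,\nu_n(dy)=cH=o(\sqrt v).$$
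Thus $a$ may be replaced by $M_n$, and $v$ by $\widehat V_n$. This settles the case $p=1$. If $p=2$, then \eqref{nomin} also gives
$$|\sqrt{V_n}-\sqrt v|\le\Big(\int_{|y|>b}y^2\,\nu_n(dy)\Big)^{1/2}=c\sqrt H=o(\sqrt v),$$
so $v$ may be replaced by $V_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prS}]
Let $\sigma^2(\omega)\in(0,\infty]$ be the conditional variance of $X(0)$ given $\I$. By the PET, for every $b\in\N$ the sequence $v_n(b)$ converges a.s.\ to the conditional variance of $\psi_b(X(0))$. The latter increases to $\sigma^2$ as $b\to\infty$. Hence, on one event of probability $1$,
\begin{equation}\label{low}
\liminf_n v_n(b_n)\ge\sigma^2\quad\text{for every sequence }b_n\to\infty .
\end{equation}
In Steps 1--3 we assume \eqref{A}.

\emph{Step 1: the event $\{\sigma^2<\infty\}$.} This is essentially the case treated in \cite{DT}. Apply the PET to the fields
$$X(t)^2\,\1_{\{|X(t)|>b\}}\,\1_{\{E_X[X(0)^2\mid\I]\le j\}},\qquad b,j\in\N.$$
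We get $\lim_{b\to\infty}\limsup_n\int_{|y|>b}y^2\,d\nu_n=0$ a.s.\ on $\{\sigma^2<\infty\}$. For such $\omega$, \eqref{hb} shows that $H_n(c)\to0$ for every $c>0$. Choose $c_n=c_n(\omega)\to0$ so slowly that $H_n(c_n)\to0$ and $c_n\sqrt{k_n}\to\infty$. By \eqref{low}, relations \eqref{key} hold. So the distances tend to $0$ a.s.\ on this event.

\emph{Step 2: the event $\{\sigma^2=\infty\}$ under \CA p.} Choose $c$ such that $f(y):=\sup_nh_n(y/c)$ is $\nu$-integrable. For each $b\in\N$ and all large $n$,
$$H_n(c)\le\int_{|y|>b}f\,d\nu_n .$$
Applying the PET and letting $b\to\infty$, we get $H_n(c)\to0$ a.s. By \eqref{low}, relations \eqref{key} hold with $c_n=c$, a.s.\ on $\{\sigma^2=\infty\}$.

\emph{Step 3: the event $\{\sigma^2=\infty\}$ under \CP p.} By \eqref{low}, there are $n_1<n_2<\cdots$ such that
$$P_X\big(\sigma^2=\infty,\ v_n(\sqrt{k_n})<j^3\big)<1/j\quad\text{for }n\ge n_j .$$
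Put $c_n=j$ for $n_j\le n<n_{j+1}$. Since $v_n(b)$ is monotone in $b$, the second relation in \eqref{key} holds in probability on $\{\sigma^2=\infty\}$. The numbers $c_n$ are nonrandom and tend to infinity, so \CP p and the monotonicity of $h_n$ give
$$E_XH_n(c_n)=E\,h_n(\xi/c_n)\to0 .$$
Thus every subsequence has a further subsequence along which \eqref{key} holds a.s.\ on $\{\sigma^2=\infty\}$. By Lemma \ref{trunc}, the distances tend to $0$ in probability on this event.

\emph{Step 4: removal of \eqref{A}.} Let $T=\Z^m$. Steps 1--3 prove the assertion along each infinite set $\mathcal N_A$. If an infinite set of indices meets each $\mathcal N_A$ in a finite set, then $k_n/N_n\to\infty$ along it. By \eqref{low}, a.s.\ $V_n>0$ for all large $n$. Since $(Y_{n,i}-M_n)^2\le N_nV_n$, Lemma \ref{bdd} then applies to $(Y_{n,i}-M_n)/\sqrt{k_nV_n}$ along every such set, and all the distances tend to $0$ along it. So every subsequence has a further subsequence along which the required convergence holds. In the a.s.\ case the exceptional null set does not depend on the subsequence, and the proof is complete.
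\end{proof}

\section{Mixing fields with a given marginal law}\label{nec}

\begin{proposition}\label{prN}
Let $p\in\{0,1,2\}$.

\emph{(a)} If \CA p fails, there is a mixing field with marginal law $\nu$ such that $\limsup_n\Delta_n^{(p)}>0$ $P_X$-a.s.

\emph{(b)} If \CP p fails, there is a mixing field with marginal law $\nu$ such that $\Delta_n^{(p)}$ does not tend to $0$ in $P_X$-probability and, for $p=1,2$, the $P_{X,\tau}$-law of $Z_n^{(p)}(1)$ does not converge to $\Phi$.
\end{proposition}

Passing to a set $\mathcal N_A$ along which the condition fails, \emph{we assume \eqref{A} throughout this section}. The field will be built so that $\nu_n$ often consists of a bounded part, one distant atom and a remainder of small mass. We first show that such a measure prevents normal approximation.

\begin{definition}\label{bad}
Let $r\ge10$ be an integer and let $k_n\ge rA$. We call $\omega$ \emph{$(r,n)$-exceptional} if there are $K\ge1$ and $y\in\R$ such that, with
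$$c:=rK,\qquad h:=h_n(y/c),\qquad q:=\nu_n(\{y\}),\qquad \bar q:=\nu_n(|z|>K),$$
we have
\begin{equation}\label{exc}
|y|>c^2\sqrt{k_n},\qquad \frac1{4h}\le q\le\bar q\le\frac5h,\qquad
k_n\int_{|z|>K,\ z\ne y}|z|\,\nu_n(dz)\le1,
\end{equation}
and, if $T=\Z^m$, also $q=\bar q$.
\end{definition}

\begin{lemma}\label{obstr}
Put $\eta:=\frac3{16}e^{-10A}$. There are numbers $\eps_r\to0$, depending only on $A$, such that $\Delta_n^{(p)}\ge(\eta-\eps_r)/22$ for every $(r,n)$-exceptional $\omega$.

Moreover, for $p=1,2$ there are nonrandom sets $F_{r,n}$, each a union of at most $11$ intervals, such that $\Phi(F_{r,n})\le\eps_r$ and $P_\tau(Z_n^{(p)}(1)\in F_{r,n})\ge\eta$ for every such $\omega$.
\end{lemma}

\begin{proof}
Write $k,N,M,V,S$ for $k_n,N_n,M_n,V_n,S_n$. By \eqref{hb}, $h\ge k/A\ge r$. Hence
$$\bar q\le5/r\le1/2,\qquad k\bar q\le5A,\qquad(1-\bar q)^k\ge e^{-10A}.$$
Let $a$ and $u_0$ be the mean and the variance of $\nu_n$ conditioned on $[-K,K]$, so that $|a|\le K$ and $u_0\le K^2$. Let $D$ be the event that all the $Y_{n,i}$ lie in $[-K,K]$ and $|S-ka|\le2K\sqrt k$. By Chebyshev's inequality, $P_\tau(D)\ge\frac34e^{-10A}\ge\eta$.

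\emph{Case $p=0$.} Here $h\le k$, so $kq\ge1/4$. Consider the samples in which one observation equals $y$ and the others lie in $[-K,K]$. They show that
$$P_\tau\big(|S-(k-1)a-y|\le2K\sqrt k\big)\ge\tfrac34\,kq(1-\bar q)^{k-1}\ge\eta .$$
Thus the law of $S$ gives mass at least $\eta$ to each of two intervals of length $4K\sqrt k$. The gap between them is at least $|y|-K-4K\sqrt k\ge(r^2-5)K\sqrt k$.

The mean of any normal law is at least half this gap away from one of the two intervals. At distance $s$ from its mean, a normal density is at most $1/s$. So the normal law gives that interval mass at most $8/(r^2-5)$. Therefore $2\Delta_n^{(0)}\ge\eta-8/(r^2-5)$.

In the remaining cases it is enough to find the sets $F_{r,n}$, because the masses which two laws give to an interval differ by at most twice their Kolmogorov distance.

\emph{Case $p=1$.} Here $h\le\sqrt k|y|/c$, so $\sqrt k\,q|y|\ge c/4$. Since $M-a=\int_{|z|>K}(z-a)\,\nu_n(dz)$, relations \eqref{exc} give
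$$\sqrt k\,|M-a|\ge c/4-1-5AK.$$
On $D$ we therefore have $|S-kM|/\sqrt k\ge K(r/4-8A)$, while $\widehat V_n\le K^2$. We take $F_{r,n}=\{0\}\cup\{|x|\ge r/4-8A\}$. The point $0$ accounts for the possibility $\widehat V_n=0$.

\emph{Case $p=2$.} Let $F_{r,n}$ be the closed neighbourhood of radius $12/r+\sqrt{50A/r}$ of the set $\{\pm\sqrt{jk/N}:j=0,\dots,5\}$, where $k/\infty=0$. We show that $Z_n^{(2)}(1)\in F_{r,n}$ on $D$. If $V=\infty$, the statistic equals $0$, so let $V<\infty$.

Since $h\le y^2/c^2$, we have $qy^2\ge c^2/4$, and
$$V=\tfrac12\iint(z-z')^2\,\nu_n(dz)\,\nu_n(dz')\ge q(1-\bar q)(|y|-K)^2\ge\frac{qy^2}8\ge\frac{r^2K^2}{32}.$$
Put $x_0:=\sqrt k(a-M)/\sqrt V$. On $D$ we have $|Z_n^{(2)}(1)-x_0|\le2K/\sqrt V\le12/r$.

Let $u_1$ be the variance of $\nu_n$ conditioned on $\{|z|>K\}$. The decomposition
$V=(1-\bar q)u_0+\bar qu_1+(1-\bar q)(M-a)^2/\bar q$ gives
$$x_0^2=k\bar q\,\frac{1-\rho}{1-\bar q},\qquad \rho:=\frac{(1-\bar q)u_0+\bar qu_1}V\in[0,1].$$
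If $h<N$, then $h=y^2/c^2>c^2k$, and so $x_0^2\le2k\bar q\le10/r^2$. If $h=N$, then $T=\Z^m$ and $\bar q=q=j/N$ for some $j\in\{1,\dots,5\}$. In this case $u_1=0$ and $\rho\le32/r^2\le5/r$, whence
$$|x_0^2-jk/N|=k\bar q\,\frac{|\bar q-\rho|}{1-\bar q}\le\frac{50A}r .$$
In both cases $x_0$ is within $\sqrt{50A/r}$ of one of the points $\pm\sqrt{jk/N}$, $0\le j\le5$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prN}]
\emph{Step 1: a common form of the two hypotheses.} There is $\delta\in(0,1/2]$ with the following property. For all $c\ge1$ and $n_0$, some finite set $I$ of indices $n\ge n_0$ satisfies
\begin{equation}\label{star}
E\max_{n\in I}h_n(\xi/c)>\delta .
\end{equation}
In case (b) this follows from monotonicity in $c$, and $I$ can be taken to be a single point. We always take it so in that case.

In case (a), suppose first that all the expectations $Eh_n(\xi/c)$ are finite. Then $E\sup_{n\ge n_0}h_n(\xi/c)=\infty$, and \eqref{star} follows with $\delta=1/2$ by monotone convergence. Since $E|\xi|<\infty$, one of these expectations can be infinite only if $T=\R^m$, $p=2$ and $E\xi^2=\infty$. Then all of them are infinite, and \eqref{star} is clear.

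\emph{Step 2: choice of levels.} Take $K_0\ge1$ with $\nu([-K_0,K_0])\ge3/4$. Suppose that $K_{r-1}$ has been chosen, and put $c_r:=rK_{r-1}$. Note that
$$h_n(y/c_r^2)\le h_n(y/c_r)\1_{\{|y|>c_r^2\sqrt{k_n}\}}.$$
By \eqref{star} with $c=c_r^2$, there are a finite set $I_r\subset\{n\ge r:k_n>rA\}$ and a number $R_r>K_{r-1}+1$ such that the function
$$g_r(y):=\1_{\{|y|\le R_r\}}\max_{n\in I_r}\Big[h_n(y/c_r)\1_{\{|y|>c_r^2\sqrt{k_n}\}}\Big]$$
satisfies $\int g_r\,d\nu>\delta$. This function is bounded and vanishes for $|y|\le K_{r-1}$. By \eqref{hb}, its nonzero values exceed $1$. When $g_r(y)>0$, let $n_r(y)$ be the least index attaining the maximum. Put
$$\Gamma_r:=\sup g_r+\max_{n\in I_r}(k_n+\la(T_n)),$$
and choose $K_r\ge R_r$ so large that
\begin{equation}\label{tail}
4|I_r|\,\Gamma_r\,E\big[|\xi|\1_{\{|\xi|>K_r\}}\big]\le r^{-2}.
\end{equation}
Finally, let $B_0:=[-K_0,K_0]$, $B_r:=\{K_{r-1}<|y|\le K_r\}$ for $r\ge1$, and $w_r:=\nu([-K_r,K_r])$. Then $w_r\uparrow1$.

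\emph{Step 3: slow and fast fields.} Attach independent uniform $(0,1)$ marks to the points of a Poisson process of unit intensity in $\R^m$. Let $U(t)$ be the mark of the point nearest to $t$; in case of a tie, take the smallest mark. The field $U$ is homogeneous and has uniform marginal law. It is mixing, because the marked Poisson process is mixing. It is a.s.\ constant near $0$. Also,
\begin{equation}\label{cov}
\mathrm{Cov}\big(\1_{\{U(s)<\al\}},\1_{\{U(t)<\al\}}\big)=\al(1-\al)\pi(s-t),\qquad 0<\al<1,
\end{equation}
where $\pi(u)$ is the probability that $0$ and $u$ have the same nearest point. Clearly $\pi(u)\to0$ as $|u|\to\infty$.

We take mutually independent fields $U_0$, $U_r$, $U_r'$ ($r\ge1$) on $T$ as follows. The field $U_0$ is a copy of $U$. The \emph{slow} field $U_r$ is a copy of $U(\cdot/L_r)$, with $L_r$ so large that
\begin{equation}\label{slow}
P_X\Big(U_r\text{ is constant on }\{0\}\cup\bigcup_{n\in I_r}T_n\Big)\ge1-\delta/2 .
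\end{equation}
The \emph{fast} field $U_r'$ is i.i.d.\ uniform on $(0,1)$ if $T=\Z^m$. If $T=\R^m$, it is a copy of $U(\cdot/\ell_r)$, with a small $\ell_r$ specified below.

For $y$ with $g_r(y)>0$, write $n=n_r(y)$ and $\al=1/g_r(y)$, and put
$$Q_r(y):=\la\{t\in T_n:U_r'(t)<\al\}/\la(T_n).$$
This variable has mean $\al$. We claim that its variance can be made at most $\al^2$ for all such $y$. On $\Z^m$ the variance is at most $\al/N_n\le\al^2$, because $g_r(y)\le N_n$. On $\R^m$, by \eqref{cov}, it is at most
$$\max_{n\in I_r}\ \la(T_n)^{-2}\int_{T_n}\int_{T_n}\pi((s-t)/\ell_r)\,ds\,dt.$$
This bound tends to $0$ as $\ell_r\to0$, and we choose $\ell_r$ so that it is less than $\Gamma_r^{-2}\le\al^2$.

By Cantelli's inequality, $P_X(Q_r(y)<\al/2)\le4/5$ and $P_X(Q_r(y)>4\al)\le1/10$. Hence
\begin{equation}\label{fast}
P_X\big(\al/2\le Q_r(y)\le4\al\big)\ge1/10 .
\end{equation}

\emph{Step 4: the field.} For $r\ge1$ put $\beta_r:=\delta/\int g_r\,d\nu<1$. Let $\Lambda_r$ be the probability measure on $\R\times[0,1]$ which is the sum of three parts:
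\begin{itemize}
\item the image of $\beta_rg_r(y)\,\nu(dy)$ under $y\mapsto(y,1/g_r(y))$, of mass $\delta\le1/2$;
\item the image of $(w_r^{-1}-\beta_r\1_{\{g_r(y)>0\}})\1_{B_r}(y)\,\nu(dy)$ under $y\mapsto(y,1)$, which is nonnegative and has mass at most $1/3$;
\item an atom at $(0,0)$ carrying the remaining mass.
\end{itemize}
Choose a Borel map $\varphi_r$ which sends the uniform law to $\Lambda_r$, and set $(y_r(t),\al_r(t)):=\varphi_r(U_r(t))$. We say that level $r$ is \emph{active} at $t$ if $U_r'(t)<\al_r(t)$. By construction,
\begin{equation}\label{act}
P_X(r\text{ is active at }t,\ y_r(t)\in dy)=w_r^{-1}\1_{B_r}(y)\,\nu(dy).
\end{equation}
Level $0$ is declared active everywhere, and $y_0(t)=\varphi_0(U_0(t))$, with $\varphi_0$ chosen so that \eqref{act} holds for $r=0$.

A level $r\ge1$ is active at $t$ with probability $1-w_{r-1}/w_r$, and these numbers are summable. So for each $t$ there is a.s.\ a highest active level $J(t)$. Define
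$$X(t):=y_{J(t)}(t),$$
and $X(t):=0$ if there is no highest active level. The probability that no level above $r$ is active at $t$ equals $\prod_{s>r}w_{s-1}/w_s=w_r$. By \eqref{act} and independence,
$$P_X(J(t)=r,\ X(t)\in dy)=\1_{B_r}(y)\,\nu(dy).$$
Hence $X(t)$ has law $\nu$. By Fubini's theorem, a.s.\ $J(t)$ exists and $X(t)\in B_{J(t)}$ for $\la$-almost all $t$. The field $X$ is jointly measurable and homogeneous. It is mixing, since a countable product of mixing actions is mixing.

\emph{Step 5: exceptional events.} Let $G_r$ be the event that the following three things happen:
\begin{itemize}
\item $U_r$ is constant on the set in \eqref{slow};
\item $0<\al_r(0)<1$, so that $\al:=\al_r(0)$ equals $1/g_r(y)$ with $y:=y_r(0)$;
\item $\al/2\le Q_r(y)\le4\al$.
\end{itemize}
The second requirement has probability $\delta$. By \eqref{slow}, \eqref{fast} and the independence of $U_r$ and $U_r'$, we get $P_X(G_r)\ge\delta/20$. The events $G_r$ are independent.

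Let $C_r$ be the event that
$$\int_{|z|>K_r}|z|\,\nu_n(dz)\le\frac1{4\Gamma_r}\quad\text{for all }n\in I_r .$$
By \eqref{tail} and Markov's inequality, $P_X(C_r)\ge1-r^{-2}$.

Let $r\ge10$. We check that almost every $\omega\in G_r\cap C_r$ is $(r,n)$-exceptional, with $y=y_r(0)$, $n=n_r(y)$ and $K=K_{r-1}$. By the definition of $n_r(y)$, we have $|y|>c_r^2\sqrt{k_n}$ and $h=h_n(y/c_r)=1/\al$. For almost every $t\in T_n$ there are three possibilities. If a level above $r$ is active, then $|X(t)|>K_r$. If $J(t)=r$, then $X(t)=y$. If $J(t)<r$, then $|X(t)|\le K$.

Put $q':=\nu_n(|z|>K_r)$. On $C_r$ we have $q'\le1/(4\Gamma_r)\le\al/4$. Therefore
$$\al/4\le Q_r(y)-q'\le q\le\bar q=q+q'\le Q_r(y)+q'\le5\al .$$
The last inequality in \eqref{exc} holds because $k_n\le\Gamma_r$. On $\Z^m$ we have $q'<1/\la(T_n)$, so $q'=0$ and $q=\bar q$. All the requirements of Definition \ref{bad} are met.

\emph{Step 6: conclusion.} By the two Borel--Cantelli lemmas, a.s.\ infinitely many of the events $G_r\cap C_r$ occur. Since $\min I_r\to\infty$, Lemma \ref{obstr} gives $\limsup_n\Delta_n^{(p)}\ge\eta/22$ a.s. This proves (a).

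In case (b), $I_r$ consists of one nonrandom index $n(r)$. Hence
$$P_X\big(\Delta_{n(r)}^{(p)}\ge(\eta-\eps_r)/22\big)\ge\delta/20-r^{-2},$$
and $\Delta_n^{(p)}$ does not tend to $0$ in probability. For $p=1,2$ we also have
$$P_{X,\tau}\big(Z_{n(r)}^{(p)}(1)\in F_{r,n(r)}\big)\ge\eta(\delta/20-r^{-2}),\qquad\Phi(F_{r,n(r)})\to0 .$$
Each $F_{r,n(r)}$ is a union of at most $11$ intervals, so the distribution functions do not converge uniformly to the normal one. By P\'olya's theorem, the laws do not converge weakly to $\Phi$.
\end{proof}

\section{Exact versions of the Central Limit Theorem}\label{main}

\subsection{On the randomized CLT}

The closest earlier results are Theorems 1, 2 and 7 of Davydov and Tempelman \cite{DT}, which improve the theorems of \cite{T1}. They give the CLT and the invariance principle for $Z_n^{(2)}$, both $P_X$-a.s.\ and under $P_{X,\tau}$, when the variance is finite. The idea of fixing the field and verifying the Lindeberg condition by the PET comes from \cite{DT}. Davydov and Rahmankin \cite{DR} later obtained non-Gaussian stable limits for randomized sums of stationary sequences, in particular under uniformly strong mixing.

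On the lattice, the scheme is Efron's bootstrap with resample size $k_n$. For i.i.d.\ data and $k_n=\la(T_n)=n$ the picture is classical. Almost sure asymptotic normality of the bootstrapped mean corresponds to finite variance, and asymptotic normality in probability corresponds to the domain of attraction of the normal law; see Gin\'e and Zinn \cite{GZ}, Cs\"org\H o and Mason \cite{CM} and Hall \cite{H}. For this choice of $k_n$, the necessity of finite variance in the a.s.\ theorem is therefore not new. Other resample sizes were studied by Arcones and Gin\'e \cite{AG}, and the bootstrapped Student statistic by Mason and Shao \cite{MS}. These works concern independent data.

Truncation is a classical tool. Superposing independent layers on widely separated scales is a familiar way to build counterexamples to the CLT for stationary sequences; see Herrndorf \cite{He} and Bradley \cite{Br}. In \S\ref{nec} this device is adapted to a prescribed marginal law and to prescribed $T_n$ and $k_n$.

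\subsection{Main results of this section}

For general ergodic fields, the boundary for convergence in probability is, in the regular case, neither finite variance nor attraction to the normal law. The following special case of Theorem \ref{thP} and Corollary \ref{explicit} concerns exactly the statistic of \cite{DT}.

\medskip
\emph{Let $\nu$ be a nondegenerate law with finite mean, and let $\tau_{n,1},\dots,\tau_{n,n}$ be independent and uniform on $\{1,\dots,n\}$. The convergence
$$\frac{\sum_{i=1}^n(X(\tau_{n,i})-M_n)}{\sqrt{nV_n}}\overset{P_{X,\tau}}\Longrightarrow\Phi$$
holds for every stationary ergodic sequence with marginal law $\nu$ if and only if}
\begin{equation}\label{weak}
\sup_{x>0}x^2P(|\xi|>x)<\infty .
\end{equation}

The reason for \eqref{weak} is visible in the proofs. Under this condition the largest of $k_n$ observations is $O(\sqrt{k_n})$ in probability. If the variance is infinite, the ergodic theorem makes the norming larger than $\sqrt{k_n}$ by a factor tending to infinity. No rate of growth of this factor is needed, and ergodicity supplies none.

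\subsection{Randomized Central Limit Theorem}

\begin{theorem}\label{thP}
Under Assumptions \ref{ass}, for each $p\in\{0,1,2\}$ the following statements are equivalent:

\emph{(i)} condition \CP p holds;

\emph{(ii)} $\Delta_n^{(p)}\to0$ in $P_X$-probability for every $X\in\mathcal H(\nu)$;

\emph{(iii)} $\Delta_n^{(p)}\to0$ in $P_X$-probability for every mixing field with marginal law $\nu$.

\noindent For $p=1,2$ they are also equivalent to the convergence
$$Z_n^{(p)}(1)\overset{P_{X,\tau}}\Longrightarrow\Phi$$
for every $X\in\mathcal H(\nu)$, and to the same convergence for every mixing field with marginal law $\nu$.
\end{theorem}

\begin{proof}
Proposition \ref{prS} shows that (i) implies (ii), and (ii) contains (iii). For $p=1,2$, if $\Delta_n^{(p)}\to0$ in probability, then $E_X\Delta_n^{(p)}\to0$, which gives convergence under $P_{X,\tau}$. If (i) fails, all the other statements fail by Proposition \ref{prN}(b).
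\end{proof}

\begin{theorem}\label{thAS}
Under Assumptions \ref{ass}, let $p\in\{0,1,2\}$. If \CA p holds, then $\Delta_n^{(p)}\to0$ with $P_X$-probability $1$ for every $X\in\mathcal H(\nu)$. If \CA p fails, there is a mixing field with marginal law $\nu$ for which this convergence has $P_X$-probability $0$.
\end{theorem}

\begin{proof}
Combine Propositions \ref{prS} and \ref{prN}(a).
\end{proof}

To make the conditions explicit, we consider, along with \eqref{weak}, the condition
\begin{equation}\label{band}
\sup_nE\big[\xi^2\1_{\{k_n<\xi^2\le N_n\}}\big]<\infty .
\end{equation}

\begin{corollary}\label{explicit}
\emph{1.} Condition \eqref{weak} implies \CP0 and \CP1. Conditions \eqref{weak} and \eqref{band} together imply \CP2.

\emph{2.} Let $k_{n+1}=O(k_n)$ and, if $T=\Z^m$, let $k_n=O(\la(T_n))$. Then each of \CP0 and \CP1 is equivalent to \eqref{weak}; condition \CP2 is equivalent to \eqref{weak} and \eqref{band} together; and each of \CA0, \CA1, \CA2 is equivalent to $E\xi^2<\infty$.
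\end{corollary}

\begin{proof}
1. Let $C$ be the supremum in \eqref{weak}. Then $E[|\xi|\1_{\{|\xi|>x\}}]\le2C/x$, and so
$$Eh_n^{(0)}(\xi/c)\le Eh_n^{(1)}(\xi/c)\le c^{-1}\sqrt{k_n}\,E\big[|\xi|\1_{\{|\xi|>c\sqrt{k_n}\}}\big]\le2C/c^2 .$$
For $p=2$ and $c\ge1$, use $\min(N_n,u^2)\le\sqrt{N_n}\,|u|$ on the event $\{\xi^2>N_n\}$, which is empty if $N_n=\infty$. This gives
$$Eh_n^{(2)}(\xi/c)\le c^{-2}E\big[\xi^2\1_{\{k_n<\xi^2\le N_n\}}\big]+2C/c .$$

2. Let \eqref{A} hold and let $k_{n+1}\le Bk_n$. Under any of the conditions \CP p, inequality \eqref{hb} shows that $k_nP(\xi^2>c^2k_n)$ is bounded for some $c$. Every large $x$ satisfies $c^2k_n\le x^2\le Bc^2k_n$ for some $n$, and \eqref{weak} follows.

Under \CP2, choose $c\ge1$ such that $Eh_n^{(2)}(\xi/c)\le1$ for all large $n$. For these $n$,
$$E\big[\xi^2\1_{\{k_n<\xi^2\le N_n\}}\big]\le c^2k_nP(\xi^2>k_n)+c^2Eh_n^{(2)}(\xi/c)\le c^2(C+1).$$
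The finitely many remaining terms in \eqref{band} are then finite too.

Finally, if $y^2>k_1$, take the largest $n$ with $k_n<y^2$. Then $y^2\le Bk_n$, and \eqref{hb} gives $y^2/(AB)\le\sup_nh_n^{(p)}(y)\le y^2$. This proves the last assertion.
\end{proof}

\subsection{Invariance principle}

The functional theorem needs no additional condition.

\begin{theorem}\label{thIP}
Under Assumptions \ref{ass}, let $p\in\{1,2\}$ and $X\in\mathcal H(\nu)$.

\emph{a)} If \CP p holds, then $d_n^{(p)}\to0$ in $P_X$-probability, and $Z_n^{(p)}\overset{P_{X,\tau}}\Longrightarrow W$.

\emph{b)} If \CA p holds, then $Z_n^{(p)}\overset{P_\tau}\Longrightarrow W$ for $P_X$-almost all $\omega$.

\noindent If the condition in a) or b) fails, the corresponding conclusion fails for some mixing field with marginal law $\nu$.
\end{theorem}

\begin{proof}
The assertions about $P_\tau$-laws are contained in Proposition \ref{prS}. In case a), for every bounded continuous $f$ on $C[0,1]$, the bounded variables $E_\tau f(Z_n^{(p)})$ converge in probability to $\int f\,dW$. Hence so do their expectations. The last assertion follows from Proposition \ref{prN}.
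\end{proof}

In \cite{DT}, replacing $M_n$ by $\mu$ is justified under the condition $\sqrt{k_n}(M_n-\mu)\to0$. When the variance is infinite, boundedness in probability is enough.

\begin{corollary}\label{mean}
Let $X$ be ergodic with marginal law $\nu$, let $E\xi^2=\infty$, and let \CP p hold for some $p\in\{1,2\}$. If $\sqrt{k_n}(M_n-\mu)$ is bounded in probability, then $Z_n^{(p)}\overset{P_{X,\tau}}\Longrightarrow W$ remains true with $\mu$ in place of $M_n$ in the numerator.
\end{corollary}

\begin{proof}
The replacement changes the process by at most $\sqrt{k_n}|M_n-\mu|$ divided by $V_n^{1/2}$ or by $\widehat V_n^{1/2}$. So it suffices to show that these variances tend to infinity in probability. For $V_n$ this follows from \eqref{low}. For fixed $b$, the variance $\widehat V_n$ is at least the sample variance of the $\psi_b(Y_{n,i})$. By Chebyshev's inequality and the PET, the latter converges in probability to $\mathrm{Var}\,\psi_b(\xi)$, which tends to infinity with $b$.
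\end{proof}

Since $M_n\to\mu$ a.s., the boundedness assumption holds if $k_n$ grows slowly enough, at a rate depending on the field. Under \eqref{weak} and for such $k_n$, Student's statistic for $\mu$, computed from the $k_n$ observations alone, is asymptotically standard normal even if the variance is infinite.

\begin{remark}
In \cite[Theorems 1, 2]{DT} the field has $d$ homogeneous components, observed at $d$ independent systems of points. Given the field, the joint law of the $d$ processes is the product of their laws. Hence Theorem \ref{thIP} extends to this setting, with $d$ independent Wiener processes in the limit, whenever each component satisfies its hypotheses. As finite variance implies \CA2, the cited theorems for the normalization by $V_n$ are special cases.
\end{remark}

\appendix
\begin{center}\textbf{APPENDIX}\end{center}
\section{Comments on conditions \CP p and \CA p}

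\begin{remark}
On $\R^m$, condition \CP2 means $E\xi^2<\infty$, for every sequence $k_n$. So in continuous time the moment assumption of \cite{DT} cannot be weakened for $Z_n^{(2)}$, and the gain there comes from Studentization. On $\Z^m$ the assumption can be weakened for $Z_n^{(2)}$ itself. Under \eqref{weak} the expectation in \eqref{band} is $O(N_n/k_n)$, so \eqref{weak} alone is sufficient whenever $\la(T_n)=O(k_n)$. If $k_n/\la(T_n)\to\infty$ on the lattice, all the conditions of Definition \ref{cond} are vacuous.
\end{remark}

In the following examples $T=\Z^m$ and
$$P(|\xi|>x)\asymp x^{-2}(\log x)^\theta,\qquad x\to\infty,$$
with $\theta\in\R$. All these laws are attracted to the normal law, since $x^2P(|\xi|>x)=o(E[\xi^2\1_{\{|\xi|\le x\}}])$. The variance is finite exactly when $\theta<-1$.

\begin{example}
Let $T_n=\{1,\dots,n\}^m$ and $k_n=\lceil n^{\beta m}\rceil$, where $0<\beta\le1$. Condition \eqref{weak} means $\theta\le0$. For such $\theta$, the expectation in \eqref{band} equals $\int_{k_n}^{N_n}P(\xi^2>u)\,du+O(1)$. If $\beta<1$, the integral is of order $(\log n)^{\theta+1}$. By Corollary \ref{explicit}, the limit theorems hold for all ergodic fields with marginal law $\nu$ exactly in the following ranges.
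\begin{center}
\begin{tabular}{l|c}
Limit theorem & Range\\ \hline
almost surely, $p=0,1,2$ & $\theta<-1$\\
in probability, $p=2$, $\beta<1$ & $\theta\le-1$\\
in probability, $p=2$, $\beta=1$ & $\theta\le0$\\
in probability, $p=0,1$ & $\theta\le0$
\end{tabular}
\end{center}
In particular, for $\theta>0$ there is a mixing field for which no centering and norming depending on the field make the $P_\tau$-law of $S_n$ converge to $\Phi$ in probability.
\end{example}

\begin{example}
Let $T_n=\{1,\dots,2^{2^n}\}^m$ and $k_n=\la(T_n)$. Then $h_n^{(p)}(y)=k_n\1_{\{y^2>k_n\}}$ for each $p$, and $\sup_nh_n\le\sum_nh_n\le2\sup_nh_n$. Hence \CA p is equivalent to
$$\sum_nk_nP(\xi^2>c^2k_n)<\infty\quad\text{for some }c,$$
that is, to $\theta<0$. For $-1\le\theta<0$, the almost sure CLT and invariance principle of \cite{DT} thus hold along these cubes for every ergodic field with marginal law $\nu$, although the variance is infinite.
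\end{example}

\end{document}
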